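\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\centerline{\Large An Admissible and Efficient Alternative to GMM}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}
\medskip
\centerline{Abstract}
{\noindent\small
For every moment condition model with a continuous Gaussian limit, we construct an estimator that is admissible under weak identification, with no bound on identification strength, and efficient under strong identification, however slowly strength diverges. The construction rests on a proper prior for the infinite-dimensional mean of the moments. Its log marginal likelihood is $-Q/2$, for $Q$ the continuously updated GMM objective, up to normalization and an error of at most $\varepsilon(1+\sqrt Q)$, uniformly over parameter values and data. The estimator is thus a small adjustment to quasi-Bayes. Pointwise approximation by Bayes rules says much less: we show that in many nonlinear models every estimator has that property. We also show that unadjusted quasi-Bayes is admissible whenever its prior has finite support, while nonconstant bagged estimators are inadmissible under any bound on identification strength.\par}
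\smallskip
\noindent Keywords: Admissibility, Weak Identification, Nonlinear GMM, Quasi-Bayes\\
JEL Codes: C11, C13, C14

\section{Introduction}

The generalized method of moments (GMM) is justified by its efficiency when the data are informative about the model parameters (Hansen 1982, Chamberlain 1987). That justification is lost under weak identification, where Andrews and Mikusheva (2022b) show that GMM is inadmissible under any bound on identification strength. The question is then what to use instead. A researcher who does not know how strong identification is would like an estimator that is undominated if it is weak, and gives up nothing to GMM if it is strong.

Andrews and Mikusheva (2022b) consider two candidates, bagged GMM and the quasi-Bayes posterior mean of Chernozhukov and Hong (2003). Both can match efficient GMM under strong identification, but their admissibility is left open. A fully Bayesian estimator would be admissible, but they also leave open how to construct a suitable prior when the mean of the moments is infinite-dimensional, as is typical in nonlinear models. The obstacle is familiar from Bayesian nonparametrics. A proper prior must shrink in almost all directions, and the resulting bias can destroy efficiency unless the truth is smooth enough (Ritov et al.\ 2014, Castillo and Rousseau 2015).

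We show that this obstacle can always be overcome. Let $Q$ be the continuously updated GMM objective. For every $\varepsilon>0$ we construct a proper prior on the mean of the moments whose exact log marginal likelihood is within $\varepsilon(1+\sqrt Q)$ of $-Q/2$, after normalization. One prior works for all data realizations, and the data-dependent part of the error vanishes as identification becomes strong. We impose no assumptions beyond those of Andrews and Mikusheva (2022b).

The resulting decision rules, which we call adjusted quasi-Bayes, are admissible on the unrestricted parameter space. This holds for any prior on the structural parameter and any bounded, strictly convex loss. Under strong identification the posterior mean is efficient and the posterior has the efficient variance, with no smoothness condition on the mean of the moments away from the true parameter. Both conclusions extend to estimated covariance functions under a mild uniformity condition.

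Three further results clarify the status of existing proposals. First, quasi-Bayes has been motivated as a pointwise limit of Bayes rules. We show that when the covariance function is strictly positive definite, \emph{every} estimator is such a limit. Second, quasi-Bayes with a finitely supported prior is exactly admissible, whatever the number of moments, so there is no analog of the Stein (1956) effect in that case. Third, no nonconstant bagged estimator is admissible under any bound on identification strength.

The closest earlier work is Andrews and Mikusheva (2022a), who derive the limit experiment and obtain quasi-Bayes from increasingly diffuse Gaussian process priors. In infinite-dimensional models those priors put no mass on the parameter space, and the admissibility result given for them is relative to rules satisfying a continuity condition. Our priors lie on the parameter space, and we allow all competitors. For linear instrumental variables (IV), Chamberlain (2007) derives minimax rules by invariance. Andrews and Mikusheva (2026) dominate two-stage least squares without bounding identification strength, and show that an admissible dominating estimator exists without characterizing it. We construct admissible rules for general nonlinear models, but do not claim that they dominate GMM.

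Our prior draws on two ideas from other literatures. Spike-and-slab priors with heavy tails shrink by a bounded amount (Johnstone and Silverman 2004). Building on Castillo and Nickl (2013), Ray (2017) uses spike-and-slab priors in a wavelet basis, with the leading coefficients always included, to prove a Bernstein--von Mises theorem over H\"older classes. We have neither a convenient basis nor a smoothness class, and rely instead on the convex hull theorem of Talagrand (1987). Zadik (2026) connects these subjects in the other direction, giving a Bayesian proof of Talagrand's majorizing measure theorem.

Section \ref{sec:setting} describes the setting. Section \ref{sec:adm} discusses limits of Bayes rules and states our main result. Section \ref{sec:eff} establishes efficiency and allows for an estimated covariance function. Section \ref{sec:unadj} turns to unadjusted quasi-Bayes and bagged GMM. All proofs appear in the appendix.

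\section{Setting}\label{sec:setting}

A researcher observes $X_1,\dots,X_n$ and knows that $\E[\phi(X_i,\theta^*)]=0$, where $\phi$ is $\R^k$-valued and $\theta^*$ lies in a compact metric space $\Theta$. Let $g_n(\theta)=n^{-1/2}\sum_i\phi(X_i,\theta)$. Under weak identification, the limit experiment of Andrews and Mikusheva (2022a) consists of observing
\[
g=m+G,\qquad G\sim\mathcal{GP}(0,\Sigma),\qquad m(\theta^*)=0,
\]
with $\Sigma$ known. As in Andrews and Mikusheva (2022b), we assume throughout that $\Sigma$ is continuous, that each $\Sigma(\theta,\theta)$ is nonsingular, and that $G$ has continuous paths.

For $\HH$ the reproducing kernel Hilbert space of $\Sigma$, the parameter space is
\[
\Gamma=\{(\theta^*,m):\theta^*\in\Theta,\ m\in\HH,\ m(\theta^*)=0\}.
\]
The laws $\PP_m$ of $g$ for $m\in\HH$ have the same null sets, so ``almost every $g$'' is unambiguous. A continuous linear functional $\eta$ on the continuous functions defines $m_\eta(\cdot)=\E[G(\cdot)\eta(G)]\in\HH$, with $\|m_\eta\|_\HH^2=\E[\eta(G)^2]$ and
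\begin{equation}\label{eq:LR}
\frac{d\PP_{m_\eta}}{d\PP_0}(g)=\exp\Big(\eta(g)-\tfrac12\|m_\eta\|_\HH^2\Big).
\end{equation}
Andrews and Mikusheva (2022b) bound identification strength by restricting to the set $\Gamma_W\subseteq\Gamma$ on which $m=m_\eta$ for some $\eta$ with norm at most $W$. We call $\eta$ \emph{simple} if it is a finite linear combination of point evaluations.\footnote{The priors in our admissibility proofs use only simple functionals, so those results also hold with $\bigcup_W\Gamma_W$ in place of $\Gamma$.}

The researcher chooses an action in a compact convex set $\mathcal A\subset\R^p$. Unless stated otherwise, the loss $L(a,\theta)$ is bounded, measurable in $\theta$, and continuous and strictly convex in $a$. The leading example is squared error, $L(a,\theta)=|r(\theta)-a|^2$, with $r(\Theta)\subseteq\mathcal A$. Here and below $|\cdot|$ is the Euclidean norm.

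\begin{definition}
A rule $\delta$ is admissible on $\widetilde\Gamma\subseteq\Gamma$ if no other rule has risk $\E_m[L(\cdot,\theta^*)]$ that is weakly smaller everywhere on $\widetilde\Gamma$ and strictly smaller somewhere.
\end{definition}

Let $Q(\theta|g)=g(\theta)'\Sigma(\theta,\theta)^{-1}g(\theta)$. For a prior $\pi$ on $\Theta$, the quasi-posterior is proportional to $\exp(-\frac12Q(\theta|g))\,d\pi(\theta)$. The quasi-Bayes rule $\delta^{QB}_\pi$ minimizes expected loss under this distribution.

\begin{definition}
The covariance function $\Sigma$ is strictly positive definite if $(G(\theta_1),\dots,G(\theta_s))$ has nonsingular variance for every finite set of distinct points.
\end{definition}

\paragraph{Special Case: Linear IV}
With $\phi(X_i,\theta)=(Y_i-D_i\theta)Z_i$, the process $g$ is linear in $\theta$ and $\HH$ is finite-dimensional. Suppose that, given $\theta$, we draw $m$ from $\mathcal{GP}(0,\lambda\Sigma)$ conditioned on $m(\theta)=0$. The marginal likelihood is then proportional to $\exp(-\frac{\lambda}{2(1+\lambda)}Q(\theta|g))$. Admissible rules resembling quasi-Bayes are thus easy to find in finite dimensions. $\Box$

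\paragraph{Special Case: Quantile IV}
Let $\phi(X_i,\theta)=(1\{Y_i\le D_i'\theta\}-\tau)Z_i$. Suppose that in the limit $Z_i$ has mean zero and nonsingular variance, and is independent of $(Y_i,D_i)$, which has a positive density. Distinct values of $\theta$ make $\phi$ jump across distinct hyperplanes, so $\Sigma$ is strictly positive definite. For infinite $\Theta$, a draw from $\mathcal{GP}(0,\lambda\Sigma)$ now lies outside $\HH$ with probability one. The implied law of $g$ is singular with respect to the model, and the argument above fails. $\Box$

\section{Admissibility}\label{sec:adm}

\subsection{Limits of Bayes Rules}

Admissible rules are almost-everywhere limits of Bayes rules (Brown 1986, Andrews and Mikusheva 2022a). It is therefore natural to count being such a limit in an estimator's favor. In models like quantile IV, however, this property excludes nothing.

\begin{proposition}\label{prop:dense}
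Suppose that $\Sigma$ is strictly positive definite, $\Theta$ has no isolated points, and the loss is squared error with $r$ continuous. Let $\pi$ have support $\Theta$. Every estimator with values in the convex hull of $r(\Theta)$ is the almost-everywhere limit of posterior means under proper priors on $\Gamma$, each with marginal $\pi$ for $\theta^*$.
\end{proposition}

The proposition covers quasi-Bayes and GMM, but also the estimator that \emph{maximizes} the GMM objective. The reason is that adding a common function to every $m$ in the support of a prior leaves the posterior unchanged after reweighting. In a rich model, that function can be chosen to place the zeros wherever we like. Each approximating rule is admissible, so admissibility alone is also a weak requirement. We want a single admissible rule whose behavior is controlled at all data realizations.

\subsection{Adjusted Quasi-Bayes}

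Given a prior $\Lambda_\theta$ on $\{m\in\HH:m(\theta)=0\}$, the marginal likelihood of $\theta$ is
\[
\mathcal L_\theta(g)=\int\frac{d\PP_m}{d\PP_0}(g)\,d\Lambda_\theta(m).
\]

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and $\theta^\circ\in\Theta$. There are probability measures $\Lambda_\theta$ on $\{m\in\HH:m(\theta)=0\}$, measurable in $\theta$, such that for almost every $g$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:main}
\mathcal L_\theta(g)=C(g)\exp\Big(-\tfrac12Q(\theta|g)+z(\theta)+R(\theta,g)\Big).
\end{equation}
Here $0<C(g)<\infty$, and $z$ is continuous with $|z|\le\varepsilon$. The function $R$ is defined for all bounded $g:\Theta\to\R^k$ and has the following properties.
\begin{enumerate}
\item[(a)] $|R(\theta,g)|\le\varepsilon\sqrt{Q(\theta|g)}$ for all $\theta$ and $g$.
\item[(b)] For every $M<\infty$,
\[
\lim_{s\to\infty}\ \sup\big\{|R(\theta,g)|:\ Q(\theta|g)\le M,\ Q(\theta^\circ|g)\ge s\big\}=0.
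\]
\item[(c)] If $g_n\to g$ uniformly, then $R(\cdot,g_n)\to R(\cdot,g)$ uniformly.
\end{enumerate}
\end{theorem}

Part (a) says that the GMM objective is nearly a log marginal likelihood, however large or irregular the moments are. Part (b) says that at plausible values of $\theta$, the data-dependent error disappears once the data decisively reject the reference point $\theta^\circ$. The priors involve no bound on identification strength, and do not depend on $\pi$, the loss, or the sample size.

To see the idea, start from a prior $\Pi$ on an unrestricted mean $\mu\in\HH$. Reweight it by $\exp(-\frac12Q(\theta|\mu))$, and project $\mu$ onto the functions that vanish at $\theta$. Up to normalization, the resulting marginal likelihood equals that of $\Pi$ evaluated at
\[
h_\theta=g-\Sigma(\cdot,\theta)\Sigma(\theta,\theta)^{-1}g(\theta),
\]
the conditioning process of Andrews and Mikusheva (2016). If $\Pi$ were flat, replacing $g$ by $h_\theta$ would multiply the likelihood by exactly $\exp(-\frac12Q(\theta|g))$. We therefore need a proper $\Pi$ whose predictive distribution is nearly flat in all of the directions $\Sigma(\cdot,\theta)$ at once.

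After removing finitely many coordinates, Talagrand's theorem places these directions in the convex hull of vectors $u_n$ whose lengths are a small multiple of $1/\sqrt{\log(n+1)}$. We include each $u_n$ in $\mu$ with probability of order $n^{-2}$, so that only finitely many appear. With a heavy-tailed coefficient, the log predictive density has slope of order $\sqrt{\log(n+1)}$ in that direction, and the two rates cancel. A mixture over increasingly flat versions of this prior delivers part (b).

Define the \emph{adjusted quasi-posterior} by
\begin{equation}\label{eq:post}
d\pi^A(\theta|g)\propto\exp\Big(-\tfrac12Q(\theta|g)+z(\theta)+R(\theta,g)\Big)\,d\pi(\theta),
\end{equation}
and let $\delta^A_\pi(g)$ minimize $\int L(a,\theta)\,d\pi^A(\theta|g)$.

\begin{corollary}\label{cor:adm}
For every prior $\pi$, the rule $\delta^A_\pi$ is admissible on $\Gamma$ and continuous in $g$ under the supremum norm. Under squared error loss, with $b(\theta)=\varepsilon(1+\sqrt{Q(\theta|g)})$ and $\E^{QB}$ the quasi-posterior expectation,
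\[
\big|\delta^A_\pi(g)-\delta^{QB}_\pi(g)\big|^2\le\E^{QB}\Big[\big|r(\theta)-\delta^{QB}_\pi(g)\big|^2\Big]\left(\frac{\E^{QB}[e^{2b}]}{\E^{QB}[e^{-b}]^2}-1\right).
\]
\end{corollary}

Evaluating $R$ itself may be costly. The bound, however, uses only quasi-posterior draws, so a researcher can check how close a reported estimate is to the admissible one without computing $R$. Closeness to an admissible rule does not imply that quasi-Bayes is itself admissible, a question we return to in Section \ref{sec:unadj}.

Unlike the property in Proposition \ref{prop:dense}, the conclusion of Theorem \ref{thm:main} is restrictive. Most other GMM objectives have no such representation.

\begin{proposition}\label{prop:weight}
Let $\Xi(\theta)$ be a symmetric weighting matrix. Suppose that for some priors $\Lambda_\theta$, some function $C$, and some $K<\infty$,
\[
\Big|\log\frac{\mathcal L_\theta(g)}{C(g)}+\tfrac12g(\theta)'\Xi(\theta)g(\theta)\Big|\le K(1+|g(\theta)|)
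\]
for all $\theta$ and almost every $g$. Then $\Sigma(\theta,\theta)\Xi(\theta)\Sigma(\theta,\tilde\theta)=\Sigma(\theta,\tilde\theta)\Xi(\tilde\theta)\Sigma(\tilde\theta,\tilde\theta)$ for all $\theta,\tilde\theta$.
\end{proposition}

With one moment and connected $\Theta$, this forces $\Xi(\theta)$ to be a constant multiple of $\Sigma(\theta,\theta)^{-1}$. In homoskedastic linear IV with $\Theta$ an interval, it rules out the two-stage least squares objective, since the variance of $Y_i-D_i\theta$ changes with $\theta$.

\section{Efficiency}\label{sec:eff}

We now return to the sample, where $\Sigma$ is replaced by an estimate $\widehat\Sigma_n$. We take $\widehat\Sigma_n$ to be a covariance function, for instance the sample covariance of the moments. To make the adjustment depend continuously on this estimate we use the following condition.

\begin{assumption}\label{ass:class}
$\Sigma$ lies in a known class $\mathcal S$ of covariance functions satisfying the conditions of Section \ref{sec:setting}. There is a finite or infinite list of scalar evaluations of $g$, beginning with the coordinates of $g(\theta^\circ)$, whose finite initial segments have nonsingular variance under each $\Sigma\in\mathcal S$. For $G^N$ the conditional mean of $G$ given the first $N$ entries (or all entries, if there are fewer),
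\[
\lim_{N\to\infty}\ \sup_{\Sigma\in\mathcal S}\ \E\Big[\sup_\theta Q(\theta|G-G^N)^{1/2}\Big]=0.
\]
\end{assumption}

The assumption always holds for $\mathcal S=\{\Sigma\}$, so it is no restriction when $\Sigma$ is known. In linear IV with nonsingular reduced-form and first-stage variance, we can list $g$ at two points. For $\Theta\subset\R^d$, the assumption also holds for the class of all strictly positive definite $\Sigma$ with
\[
\Sigma(\theta,\theta)\ge cI_k,\qquad \E|G(\theta)-G(\tilde\theta)|^2\le C|\theta-\tilde\theta|^\alpha,
\]
for given $c,C,\alpha>0$. To see this, list $g$ along a dense sequence. The residual $G-G^N$ obeys the same increment bound and vanishes on an increasingly fine grid, so Dudley's entropy bound applies uniformly. This covers the quantile IV example when $\E|D_i|$ and the conditional density of $Y_i$ given $D_i$ are bounded.

Under Assumption \ref{ass:class}, Lemma \ref{lem:plug} in the appendix defines $z$ and $R$ for estimated covariance functions. Let $\pi^A_n$ and $\delta^A_n$ be the adjusted quasi-posterior and decision rule computed from $(g_n,\widehat\Sigma_n)$, and let $\bar\theta_n$ be the mean of $\pi^A_n$ when $\Theta\subset\R^d$. The constant $\varepsilon$ is held fixed.

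\begin{theorem}\label{thm:eff}
Let Assumption \ref{ass:class} hold. Suppose $g_n=m_n+G_n$, where each $m_n$ is nonrandom and bounded, $G_n\Rightarrow G$ in the supremum norm, and $\widehat\Sigma_n\to_p\Sigma$ uniformly.
\begin{enumerate}
\item[(i)] (Weak identification.) If $m_n\to m$ uniformly with $(\theta^*,m)\in\Gamma$, then $\delta^A_n\Rightarrow\delta^A_\pi(g)$ and
$\E[L(\delta^A_n,\theta^*)]\to\E_m[L(\delta^A_\pi(g),\theta^*)]$. The limiting rule is admissible on $\Gamma$.
\item[(ii)] (Strong identification.) Let $\Theta\subset\R^d$, with $\theta^\circ$ on the boundary and $\theta^*$ in the interior. Let $\pi$ have a bounded density that is continuous and positive at $\theta^*$. Suppose that for invertible matrices $B_n\to0$, a matrix $J$ of full column rank, and constants $c,\kappa>0$,
\begin{equation}\label{eq:strong}
m_n(\theta^*+B_nt)\to Jt,\qquad |m_n(\theta)|\ge c\,|B_n^{-1}(\theta-\theta^*)|^\kappa-1/c
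\end{equation}
for all $t\in\R^d$ and $\theta\in\Theta$. Put $\Omega=\Sigma(\theta^*,\theta^*)$, $V=(J'\Omega^{-1}J)^{-1}$, and $t_n=-VJ'\Omega^{-1}G_n(\theta^*)$. Then
\[
B_n^{-1}(\bar\theta_n-\theta^*)=t_n+o_p(1)\Rightarrow N(0,V).
\]
Moreover, the total variation distance between $N(t_n,V)$ and the law of $B_n^{-1}(\theta-\theta^*)$ under $\pi^A_n$ tends to zero in probability.
\end{enumerate}
\end{theorem}

Conventional strong identification has $m_n=\sqrt n\,m_0$, where $m_0$ is continuous with a unique zero and a full-rank Jacobian there. Condition \eqref{eq:strong} then holds with $B_n=n^{-1/2}I_d$, and $\bar\theta_n$ has the same expansion as efficient GMM. The condition also lets identification strength diverge arbitrarily slowly, and at different rates in different directions. A pretest that switches from an arbitrary Bayes rule to GMM at a diverging threshold gives no such guarantee, since strength may diverge more slowly than the threshold.

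As in Andrews and Mikusheva (2022b), part (i) concerns the case where identification fails on all of $\Theta$ in the limit. We do not treat sequences that mix weakly and strongly identified parameters.

\section{Unadjusted Estimators}\label{sec:unadj}

\subsection{Quasi-Bayes}

When $\pi$ has $s$ support points, quasi-Bayes corresponds to a flat prior on a nuisance parameter of dimension up to $k(s-1)$. One might expect this to make it inadmissible when the dimension is large. In fact no adjustment is needed.

\begin{theorem}\label{thm:finite}
Let $\pi$ have finite support. Consider any action space and any bounded measurable loss for which quasi-posterior expected loss has a unique minimizer for almost every $g$. Then $\delta^{QB}_\pi$ is admissible on $\Gamma$.
\end{theorem}

Uniqueness is automatic for the losses of Section \ref{sec:setting}, so quasi-Bayes computed on any fixed grid is admissible in every model. The proof follows Blyth (1951) in truncating the flat prior. The truncation must be shaped so that it almost never changes the relative odds of parameter values that fit the data. We obtain such a shape from a construction that Graf (1990) and Yafaev (1993) developed for $N$-body scattering.

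\paragraph{Special Case: Finite $\Theta$}
Theorem \ref{thm:finite} shows that every quasi-Bayes posterior mean is admissible on $\Gamma$. If $\Sigma$ has full rank, we can also take $\pi$ uniform and $L(a,\theta)=1\{a\ne\theta\}$. The quasi-Bayes rule is then continuously updated GMM, which is therefore admissible for this nonconvex loss. $\Box$

\subsection{Bagged GMM}

The bagged version of an estimator $\delta$ is $\delta^B(g)=\E[\delta(g+\zeta)|g]$, where $\zeta\sim\mathcal{GP}(0,\Sigma)$ is independent of $g$. In finite-dimensional models, Andrews and Mikusheva (2022b) show that $\delta^B$ satisfies their Lipschitz necessary condition for admissibility under bounded identification strength. It is nonetheless inadmissible.

\begin{proposition}\label{prop:bag}
Let the loss be squared error and let $\delta$ take values in $\mathcal A$. If $\delta^B$ is admissible on a nonempty set $\widetilde\Gamma\subseteq\Gamma_W$ with $W<\infty$, then $\delta^B$ is almost surely constant.
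\end{proposition}

If $\delta^B$ is constant then $\E[\delta(m+\sqrt2G)]$ does not depend on $m\in\HH$, and completeness of the Gaussian shift family makes $\delta(\sqrt2G)$ constant. Since GMM is scale-invariant, bagged GMM is inadmissible on every such $\widetilde\Gamma$ unless GMM is itself constant.

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and A. Mikusheva (2016): ``Conditional Inference with a Functional Nuisance Parameter,'' \emph{Econometrica}, 84(4), 1571--1612.

Andrews, I. and A. Mikusheva (2022a): ``Optimal Decision Rules for Weak GMM,'' \emph{Econometrica}, 90(2), 715--748.

Andrews, I. and A. Mikusheva (2022b): ``GMM is Inadmissible Under Weak Identification,'' arXiv:2204.12462.

Andrews, I. and A. Mikusheva (2026): ``AI in Econometric Theory: An Example,'' arXiv:2610.35831.

Blyth, C.R. (1951): ``On Minimax Statistical Decision Procedures and Their Admissibility,'' \emph{Annals of Mathematical Statistics}, 22(1), 22--42.

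Brown, L.D. (1986): \emph{Fundamentals of Statistical Exponential Families with Applications in Statistical Decision Theory}, Institute of Mathematical Statistics.

Castillo, I. and R. Nickl (2013): ``Nonparametric Bernstein--von Mises Theorems in Gaussian White Noise,'' \emph{Annals of Statistics}, 41(4), 1999--2028.

Castillo, I. and J. Rousseau (2015): ``A Bernstein--von Mises Theorem for Smooth Functionals in Semiparametric Models,'' \emph{Annals of Statistics}, 43(6), 2353--2383.

Chamberlain, G. (1987): ``Asymptotic Efficiency in Estimation with Conditional Moment Restrictions,'' \emph{Journal of Econometrics}, 34(3), 305--334.

Chamberlain, G. (2007): ``Decision Theory Applied to an Instrumental Variables Model,'' \emph{Econometrica}, 75(3), 609--652.

Chernozhukov, V. and H. Hong (2003): ``An MCMC Approach to Classical Estimation,'' \emph{Journal of Econometrics}, 115(2), 293--346.

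Graf, G.M. (1990): ``Asymptotic Completeness for $N$-Body Short-Range Quantum Systems: A New Proof,'' \emph{Communications in Mathematical Physics}, 132, 73--101.

Hansen, L.P. (1982): ``Large Sample Properties of Generalized Method of Moments Estimators,'' \emph{Econometrica}, 50(4), 1029--1054.

Johnstone, I.M. and B.W. Silverman (2004): ``Needles and Straw in Haystacks: Empirical Bayes Estimates of Possibly Sparse Sequences,'' \emph{Annals of Statistics}, 32(4), 1594--1649.

Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach Spaces}, Springer.

Ray, K. (2017): ``Adaptive Bernstein--von Mises Theorems in Gaussian White Noise,'' \emph{Annals of Statistics}, 45(6), 2511--2536.

Ritov, Y., P.J. Bickel, A.C. Gamst, and B.J.K. Kleijn (2014): ``The Bayesian Analysis of Complex, High-Dimensional Models: Can It Be CODA?'' \emph{Statistical Science}, 29(4), 619--639.

Rosenblum, M. and J. Rovnyak (1994): \emph{Topics in Hardy Classes and Univalent Functions}, Birkh\"auser.

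Stein, C. (1956): ``Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution,'' \emph{Proceedings of the Third Berkeley Symposium}, 1, 197--206.

Talagrand, M. (1987): ``Regularity of Gaussian Processes,'' \emph{Acta Mathematica}, 159, 99--149.

Van der Vaart, A.W. and J.A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Yafaev, D. (1993): ``Radiation Conditions and Scattering Theory for $N$-Particle Hamiltonians,'' \emph{Communications in Mathematical Physics}, 154, 523--554.

Zadik, I. (2026): ``A Bayesian Proof and Interpretation of Talagrand's Majorizing Measure Theorem,'' arXiv:2605.30321.
\par}

\appendix
\section{Proofs}

Replacing $g(\theta)$ by $\Sigma(\theta,\theta)^{-1/2}g(\theta)$ changes neither $Q$ nor the decision problem. Except in the proofs of Proposition \ref{prop:weight}, Lemma \ref{lem:plug}, and Theorem \ref{thm:eff}, we therefore take $\Sigma(\theta,\theta)=I_k$, so that $Q(\theta|g)=|g(\theta)|^2$. We write $\xi$ for a standard normal vector and $\varphi$ for its density, in any dimension.

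List the coordinates of $g$ along a dense sequence in $\Theta$ that starts at $\theta^\circ$. Drop each entry that is almost surely a linear combination of earlier ones, and apply Gram--Schmidt. This gives simple functionals $y^1,y^2,\dots$ that are independent $N(0,1)$ under $\PP_0$. The first $k$ form a vector of length $|g(\theta^\circ)|$. The functions $e_i=m_{y^i}$ are orthonormal in $\HH$, and martingale convergence in the space of continuous functions gives
\begin{equation}\label{eq:expand}
G=\sum_iy^i(G)\,e_i
\end{equation}
in the supremum norm, almost surely and in mean. In particular, Assumption \ref{ass:class} holds for $\mathcal S=\{\Sigma\}$.

\paragraph{Proof of Proposition \ref{prop:dense}}
Let $\mathcal D$ be the closure, under convergence in $\PP_0$-probability, of the posterior means from proper priors with marginal $\pi$. By passing to subsequences, it suffices to show that $\mathcal D$ contains every estimator in the statement. We first show that it contains
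\begin{equation}\label{eq:soft}
\frac{\sum_{i=1}^sc_ie^{\eta_i(g)}r(\theta_i)}{\sum_{i=1}^sc_ie^{\eta_i(g)}}
\end{equation}
for all distinct $\theta_i$, all $c_i>0$, and all simple $\eta_i$.

By strict positive definiteness there is a simple $\eta_0$ with $m_{\eta_0}(\theta_i)=-m_{\eta_i}(\theta_i)$ for every $i$. Then $m_i=m_{\eta_0+\eta_i}$ vanishes at $\theta_i$. Give $(\theta_i,m_i)$ prior mass proportional to $c_i\exp(\frac12\|m_i\|_\HH^2)$. By \eqref{eq:LR} the posterior mean is \eqref{eq:soft}, since $e^{\eta_0(g)}$ cancels.

To obtain the marginal $\pi$, replace atom $i$ by a draw of $\theta$ from $\pi$ conditioned on a small ball around $\theta_i$, with $m=m_i-\Sigma(\cdot,\theta)m_i(\theta)$. As the balls shrink, the posterior mean converges to \eqref{eq:soft}. For fixed balls the marginal $\pi_1$ has a bounded density with respect to $\pi$, so $\pi=\alpha\pi_1+(1-\alpha)\pi_2$ for some $\alpha\in(0,1)$ and probability measure $\pi_2$. Fix two distinct points of $\Theta$, and let $\tilde\theta$ be the one farther from $\theta$, taking the first in case of a tie. Let $\eta^\theta(g)$ be the first coordinate of $g(\tilde\theta)-\Sigma(\tilde\theta,\theta)g(\theta)$. Then $m_{\eta^\theta}(\theta)=0$ and $|\eta^\theta(g)|\le2\sup|g|$. By compactness and strict positive definiteness, $\|m_{\eta^\theta}\|_\HH$ is bounded away from zero. On the component $\pi_2$ set $m=\rho\,m_{\eta^\theta}$. The likelihood of this component tends to zero as $\rho\to\infty$, so \eqref{eq:soft} lies in $\mathcal D$.

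Now take any estimator with values in the convex hull of $r(\Theta)$. Conditioning on $y=(y^1,\dots,y^N)$ and smoothing approximates it in probability by a continuous $f(y)$ with values in the same set. For a finite set $\{x_i\}\subset\R^N$,
\[
\frac{\sum_if(x_i)e^{-\beta|y-x_i|^2/2}}{\sum_ie^{-\beta|y-x_i|^2/2}}
\]
converges almost everywhere, as $\beta\to\infty$, to the value of $f$ at the nearest $x_i$. This tends to $f(y)$ as the set fills out $\R^N$. Cancel $e^{-\beta|y|^2/2}$ and write each $f(x_i)$ as a convex combination of values of $r$. The ratio then has the form \eqref{eq:soft}, except that some $\theta_i$ may coincide. Since $r$ is continuous and $\Theta$ has no isolated points, an arbitrarily small perturbation makes them distinct. $\Box$

\medskip
The proof of Theorem \ref{thm:main} uses two lemmas. For bounded $T\subset\R^N$, let $w(T)=\E[\sup_{t\in T}|t'\xi|]$.

\begin{lemma}[Talagrand 1987; Ledoux and Talagrand 1991, Chapter 12]\label{lem:tal}
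There is a universal constant $K_0$ such that every bounded $T\subset\R^N$ lies in the closed convex hull of $0$ and vectors $u_1,u_2,\dots\in\R^N$ with $|u_n|\le K_0w(T)/\sqrt{\log(n+1)}$.
\end{lemma}

Call a positive density $p$ \emph{$b$-flat along $T$} if $|\log p(y+st)-\log p(y)|\le b|s|$ for all $y\in\R^N$, $s\in\R$, and $t\in T$. Flatness is preserved by translation and mixing, and hence by convolution. For smooth $p$ it is equivalent to $|t'\nabla\log p|\le b$ for $t\in T$, so it extends to the closed convex hull of $T\cup\{0\}$.

The Cauchy density proportional to $(\sigma^2+|y|^2)^{-(N+1)/2}$ is $(N+1)/(2\sigma)$-flat along the unit ball. Write $p\asymp\tilde p$ if $p/\tilde p$ is bounded above and away from zero. Any $p$ that is flat along the unit ball satisfies $\varphi*p\asymp p$.

\begin{lemma}\label{lem:flat}
Let $w(T)\le w$ with $w>0$, let $0<\alpha\le\frac12$, and put $K=10K_0$. There is a probability measure $\nu$ on $\R^N$ with $\nu(\{0\})\ge1-\alpha$ such that $\varphi*\nu$ is $Kw/\sqrt\alpha$-flat along $T$ and $\varphi*\nu(y)\asymp(1+|y|)^{-N-1}$.
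\end{lemma}

\paragraph{Proof of Lemma \ref{lem:flat}}
We begin with a one-dimensional bound of the type in Johnstone and Silverman (2004). Let $\lambda$ be the convolution of $\varphi$ with the Laplace density $\frac12e^{-|x|}$. Then $|\lambda'|\le\lambda$ and $\lambda(0)=e^{1/2}\PP(\xi>1)>\frac14$, so $\lambda(x)\ge\frac14e^{-|x|}$. For $0<q<1$ let $f_q=(1-q)\varphi+q\lambda$. We claim that
\begin{equation}\label{eq:oned}
|f_q'|\le b(q)f_q,\qquad b(q)=4+\sqrt{2\log(1/q)}.
\end{equation}
Since $|f_q'(x)|\le(1-q)|x|\varphi(x)+q\lambda(x)$, this is clear for $|x|\le b(q)$. For $|x|>b(q)$ we have $\frac12x^2-2|x|\ge\log(1/q)$. Using $|x|\le e^{|x|-1}$,
\[
|x|\varphi(x)\le\tfrac14e^{|x|-x^2/2}\le\tfrac14qe^{-|x|}\le q\lambda(x).
\]
Hence $|f_q'(x)|\le2f_q(x)$, which proves \eqref{eq:oned}.

Take the $u_n$ from Lemma \ref{lem:tal}, ignoring any that are zero, and set $q_n=\alpha/(2(n+1)^2)$. Let $c_n$ be independent, equal to zero with probability $1-q_n$ and Laplace otherwise. Since $\sum_nq_n\le\alpha/2$, the sum $\mu=\sum_nc_nu_n/|u_n|$ has finitely many terms almost surely, and is zero with probability at least $1-\alpha/2$.

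Given all coefficients but $c_n$, the density of $\xi+\mu$ is a translate of the product of $f_{q_n}$ in direction $u_n$ and $\varphi$ in the orthogonal directions. By \eqref{eq:oned} and mixing, the unconditional density is flat along $u_n$ with constant
\[
|u_n|\,b(q_n)\le K_0w\,\frac{4+2\sqrt{\log(n+1)}+2/\sqrt\alpha}{\sqrt{\log(n+1)}}\le\frac{Kw}{\sqrt\alpha}.
\]
This step does not require the $u_n$ to be orthogonal. By Lemma \ref{lem:tal} the same constant works along $T$. Also $\E[e^{|\mu|/2}]\le\prod_n(1+q_n)<\infty$, so the density $\E[\varphi(y-\mu)]$ is $O(e^{-|y|/2})$.

Let $\nu$ put weight $1-\alpha/2$ on the law of $\mu$, and weight $\alpha/2$ on a Cauchy law with scale large enough to be $Kw/\sqrt\alpha$-flat along $T$. This measure has all three properties. $\Box$

\paragraph{Proof of Theorem \ref{thm:main}}
Fix $\gamma\in(0,\frac12]$ small enough that
\begin{equation}\label{eq:gamma}
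2\gamma+2K\sqrt\gamma\le\varepsilon,\qquad 1-\gamma\ge e^{-\varepsilon},\qquad(1-\gamma^2)^{-k/2}+\gamma\le e^{\varepsilon}.
\end{equation}

\emph{Step 1: Blocks.} Let $w_j=\gamma4^{-j}$. Split the $y^i$ into consecutive finite blocks $y_j\in\R^{N_j}$, $j=0,1,\dots$, with $N_0\ge k$. Choose the cut points so that for $j\ge1$, the part of \eqref{eq:expand} from block $j$ onward has expected supremum norm at most $w_j$. If there are only finitely many $y^i$, put them all in block $0$ and ignore the other blocks below.

Let $A_j(\theta)$ be the $k\times N_j$ matrix whose columns are the $e_i(\theta)$ in block $j$. Then $\sum_jA_j(\theta)A_j(\theta)'=I_k$, so
\[
T_j=\{A_j(\theta)'v:\theta\in\Theta,\ |v|\le1\}
\]
lies in the unit ball. For $j\ge1$, Jensen's inequality gives $w(T_j)=\E[\sup_\theta|A_j(\theta)\xi|]\le w_j$. Since $\E|t'\xi|\ge|t|/2$, every $t\in T_j$ has $|t|\le2w_j$. Hence
\begin{equation}\label{eq:A0}
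(1-\gamma^2)I_k\le A_0(\theta)A_0(\theta)'\le I_k.
\end{equation}

\emph{Step 2: The unrestricted prior.} For $j\ge1$, let $\nu_j$ be given by Lemma \ref{lem:flat} with $T=T_j$, $w=2w_j$, and $\alpha=\gamma2^{-j}$. Then $\varphi*\nu_j$ is $2K\sqrt\gamma\,2^{-j}$-flat along $T_j$. For each level $l=0,1,\dots$, put $a_l=\gamma2^{-l}$. Let $\Pi_l$ be the law of $\mu=\sum_jA_j\mu_j$, where the $\mu_j$ are independent and
\begin{itemize}
\item $\mu_0$ has density proportional to $\exp(-a_l|\mu_0|)$;
\item for $1\le j\le l$, $\mu_j$ has a Cauchy density that is $a_l2^{-j}$-flat along the unit ball;
\item for $j>l$, $\mu_j\sim\nu_j$.
\end{itemize}
Only finitely many $\mu_j$ are nonzero, so $\mu=m_\eta$ for the simple functional $\eta=\sum_j\mu_j'y_j$. Let $p_{jl}$ be the density of $\mu_j+\xi$ at level $l$. It is $b_{jl}$-flat along $T_j$, for constants satisfying
\begin{equation}\label{eq:sum}
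\sum_jb_{jl}\le2a_l+2K\sqrt\gamma\,2^{-l}\le\varepsilon2^{-l}.
\end{equation}
For $j\ge1$, all the $p_{jl}$ are $\asymp(1+|y_j|)^{-N_j-1}$. There are thus constants $C_l\ge1$ with
\begin{equation}\label{eq:ratio}
C_l^{-1}\le\prod_{j=1}^l\frac{p_{jl}(y_j)}{p_{j0}(y_j)}\le C_l.
\end{equation}
Let $U$ be the first $k$ coordinates of $\mu_0$ at level $0$, and let $\bar Z=\E[\exp(-\frac12|U|^2)]$. Set $\omega_0=1$ and $\omega_l=\gamma\bar Z2^{-l}/C_l$ for $l\ge1$. Define the finite measure $\Pi=\sum_l\omega_l\Pi_l$.

\emph{Step 3: Imposing the moment condition.} Let $Z(\theta)=\int\exp(-\frac12|\mu(\theta)|^2)\,d\Pi(\mu)$. Define $\Lambda_\theta$ as the law of
\[
m=\mu-\Sigma(\cdot,\theta)\mu(\theta)\quad\text{under}\quad Z(\theta)^{-1}\exp\big(-\tfrac12|\mu(\theta)|^2\big)\,d\Pi(\mu).
\]
This is a probability measure, measurable in $\theta$, under which $m(\theta)=0$. If $\mu=m_\eta$, then $m$ corresponds to the simple functional $g\mapsto\eta(g)-\mu(\theta)'g(\theta)=\eta(h_\theta)$, and $\|m\|_\HH^2=\|\mu\|_\HH^2-|\mu(\theta)|^2$. The weight cancels the last term in \eqref{eq:LR}, so
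\begin{equation}\label{eq:proj}
\mathcal L_\theta(g)=\frac{\mathcal M(h_\theta)}{Z(\theta)},\qquad\mathcal M(f)=\int\exp\Big(\eta(f)-\tfrac12\|\mu\|_\HH^2\Big)\,d\Pi(\mu).
\end{equation}

\emph{Step 4: The likelihood.} Write $\mathcal M=\sum_l\omega_l\mathcal M_l$. For $n\ge l$, the integral defining $\mathcal M_l(f)$, restricted to the event that $\mu_j=0$ for all $j>n$, equals
\[
\prod_{j\le n}\frac{p_{jl}(y_j(f))}{\varphi(y_j(f))}\ \prod_{j>n}\nu_j(\{0\}).
\]
The second product tends to one. By monotone convergence, the first therefore tends to $\mathcal M_l(f)\in(0,\infty]$.

Since $\E_0[\mathcal M(g)]=\sum_l\omega_l<\infty$, almost every $g$ satisfies both $\mathcal M(g)<\infty$ and \eqref{eq:expand}. Fix such a $g$ and any $\theta$. Write $y_j=y_j(g)$ and $x_j=A_j(\theta)'g(\theta)$. Then $y_j(h_\theta)=y_j-x_j$, and $\sum_jx_j'y_j=\sum_j|x_j|^2=|g(\theta)|^2$. Consequently
\[
\prod_j\frac{\varphi(y_j)}{\varphi(y_j-x_j)}=\exp\Big(\sum_j\big(\tfrac12|x_j|^2-x_j'y_j\big)\Big)=\exp\big(-\tfrac12Q(\theta|g)\big).
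\]
It follows that $\mathcal M_l(h_\theta)=\mathcal M_l(g)\exp(-\frac12Q(\theta|g)+S_l(\theta,g))$, where
\begin{equation}\label{eq:S}
S_l(\theta,g)=\sum_j\big[\log p_{jl}(y_j-x_j)-\log p_{jl}(y_j)\big].
\end{equation}
Because $p_{jl}=p_{j0}$ for $j>l$, the probabilities $v_l(g)=\omega_l\mathcal M_l(g)/\mathcal M(g)$ satisfy
\begin{equation}\label{eq:v}
v_l(g)\propto\omega_l\,p_{0l}(y_0)\prod_{j=1}^l\frac{p_{jl}(y_j)}{p_{j0}(y_j)}.
\end{equation}
By \eqref{eq:proj}, equation \eqref{eq:main} holds with $C(g)=\mathcal M(g)/\bar Z$ and
\begin{equation}\label{eq:R}
z(\theta)=\log\frac{\bar Z}{Z(\theta)},\qquad R(\theta,g)=\log\sum_lv_l(g)\,e^{S_l(\theta,g)}.
\end{equation}

\emph{Step 5: Properties of $R$.} Equations \eqref{eq:S}--\eqref{eq:R} define $R$ for every bounded $g$. Indeed, $x_j\in|g(\theta)|\,T_j$, so term $j$ in \eqref{eq:S} is at most $b_{jl}|g(\theta)|$ in absolute value. The right side of \eqref{eq:v} is positive and at most $\omega_lC_l$, which is summable. By \eqref{eq:sum},
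\begin{equation}\label{eq:Sbound}
|S_l(\theta,g)|\le\varepsilon2^{-l}|g(\theta)|,
\end{equation}
which gives (a).

For (c), each $y_j$ is continuous in $g$ and each $\log p_{jl}$ is uniformly continuous on compact sets. The summable bounds then give $S_l(\cdot,g_n)\to S_l(\cdot,g)$ uniformly for each $l$, and $\sum_l|v_l(g_n)-v_l(g)|\to0$. With \eqref{eq:Sbound}, this proves (c).

For (b), note that $p_{0l}(y_0)\asymp e^{-a_l|y_0|}$ and $|y_0|\ge|g(\theta^\circ)|$. By \eqref{eq:ratio} and \eqref{eq:v}, there are constants $C_l'$ with
\[
v_l(g)\le\frac{v_l(g)}{v_{l+1}(g)}\le C_l'\exp\big(-(a_l-a_{l+1})|g(\theta^\circ)|\big).
\]
Thus $\sum_l2^{-l}v_l(g)\to0$ as $|g(\theta^\circ)|\to\infty$, uniformly in $g$. When $Q(\theta|g)\le M$, \eqref{eq:Sbound} gives
\[
\big|e^{R(\theta,g)}-1\big|\le\varepsilon\sqrt M\,e^{\varepsilon\sqrt M}\sum_l2^{-l}v_l(g),
\]
and (b) follows.

\emph{Step 6: Properties of $z$.} The function $Z$ is continuous by dominated convergence. At level $0$, the function $x\mapsto\E[\exp(-\frac12|A_0(\theta)\mu_0+x|^2)]$ is even, and is log-concave by Pr\'ekopa's theorem. It is therefore maximized at $x=0$, where we call its value $F(\theta)$. At this level all $\mu_j$ with $j\ge1$ vanish with probability at least $1-\gamma$, while the other levels have total mass at most $\gamma\bar Z$. Hence
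\[
(1-\gamma)F(\theta)\le Z(\theta)\le F(\theta)+\gamma\bar Z.
\]
By spherical symmetry, $A_0(\theta)\mu_0$ has the law of $(A_0(\theta)A_0(\theta)')^{1/2}U$. By \eqref{eq:A0},
\[
\bar Z\le F(\theta)\le\E\big[\exp\big(-\tfrac12(1-\gamma^2)|U|^2\big)\big]\le(1-\gamma^2)^{-k/2}\bar Z.
\]
The last inequality follows by rescaling, since the density of $U$ is radially decreasing. Now \eqref{eq:gamma} gives $|z|\le\varepsilon$. $\Box$

\paragraph{Proof of Corollary \ref{cor:adm}}
By Theorem \ref{thm:main}, \eqref{eq:post} is the posterior under the proper prior $d\Lambda_\theta(m)\,d\pi(\theta)$ on $\Gamma$. Posterior expected loss is continuous and strictly convex on $\mathcal A$, so its minimizer is unique. A rule with weakly smaller risk on $\Gamma$ has weakly smaller Bayes risk, and so equals $\delta^A_\pi$ almost surely under the predictive law. That law has the same null sets as every $\PP_m$, so the two risk functions coincide.

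If $g_n\to g$ uniformly, part (c) gives convergence of the posteriors in total variation. Expected losses then converge uniformly on $\mathcal A$, and so their unique minimizers converge.

Finally, let $\psi=e^{z+R}/\E^{QB}[e^{z+R}]$. Then $\delta^A_\pi-\delta^{QB}_\pi=\E^{QB}[(r-\delta^{QB}_\pi)(\psi-1)]$. The bound follows from Cauchy--Schwarz and $|z+R|\le b$. $\Box$

\paragraph{Proof of Proposition \ref{prop:weight}}
Let $u=\Sigma(\cdot,\theta)a$ and $\tilde u=\Sigma(\cdot,\tilde\theta)\tilde a$ for $a,\tilde a\in\R^k$. Every $m$ with $m(\theta)=0$ is orthogonal to $u$ in $\HH$, so for each $s$ we have $\mathcal L_\theta(g+su)=\mathcal L_\theta(g)$ almost surely. The same holds for $\tilde\theta$ and $\tilde u$. Hence $F=\log\mathcal L_\theta-\log\mathcal L_{\tilde\theta}$ satisfies
\[
F(g+su+s\tilde u)-F(g+su)-F(g+s\tilde u)+F(g)=0
\]
for almost every $g$ and all integers $s$. By hypothesis the left side equals
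\[
s^2a'\big[\Sigma(\theta,\tilde\theta)\Xi(\tilde\theta)\Sigma(\tilde\theta,\tilde\theta)-\Sigma(\theta,\theta)\Xi(\theta)\Sigma(\theta,\tilde\theta)\big]\tilde a+O(s).
\]
Letting $s\to\infty$ shows that the matrix in brackets is zero. $\Box$

\begin{lemma}\label{lem:plug}
Under Assumption \ref{ass:class}, we can define $z(\theta;\widetilde\Sigma)$ and $R(\theta,g;\widetilde\Sigma)$ for all covariance functions $\widetilde\Sigma$ so that Theorem \ref{thm:main} holds with these functions whenever $\widetilde\Sigma\in\mathcal S$. Moreover, if $\Sigma_n\to\Sigma\in\mathcal S$ uniformly, then:
\begin{enumerate}
\item[(i)] parts (a) and (b) of Theorem \ref{thm:main} hold uniformly over large $n$, with $Q$ and $R$ computed from $\Sigma_n$;
\item[(ii)] $z(\cdot;\Sigma_n)\to z(\cdot;\Sigma)$ uniformly, and $R(\cdot,g_n;\Sigma_n)\to R(\cdot,g;\Sigma)$ uniformly whenever $g_n\to g$ uniformly with $g$ bounded.
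\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:plug}}
By Assumption \ref{ass:class}, one choice of block sizes in Step 1 works throughout $\mathcal S$. If some $\widetilde\Sigma(\theta,\theta)$ or the variance of block $0$ is singular, define the rule arbitrarily. This does not occur for $\Sigma_n$ with $n$ large. Otherwise obtain $y_j$ from the list by Gram--Schmidt under $\widetilde\Sigma$, and put
\[
A_j(\theta)=\widetilde\Sigma(\theta,\theta)^{-1/2}\operatorname{Cov}_{\widetilde\Sigma}(g(\theta),y_j).
\]
If the list through block $j$ has singular variance, set $y_j=0$ and $A_j=0$. Each $T_j$ lies in the unit ball. For $j\ge1$, multiply $A_j$ by $\min\{1,w_j/w(T_j)\}$, which has no effect when $\widetilde\Sigma\in\mathcal S$. For each $j$, the resulting $A_j$ converges uniformly along $\Sigma_n\to\Sigma$, and so do the coefficients of $y_j$.

We next make $\nu_j$ continuous in $T_j$. Let $\rho_j=w_j/\sqrt{N_j}$. The nonempty subsets $T$ of the unit ball with $w(T)\le w_j$ have a finite $\rho_j/2$-net $\{T^i\}$ in the Hausdorff distance $d_H$. The $\rho_j$-neighborhood of $T^i$ has width at most $2w_j$. Apply Lemma \ref{lem:flat} to it, with $w=2w_j$ and $\alpha=\gamma2^{-j}$, to obtain $\nu^i$. Let $\nu_j$ mix the $\nu^i$ with weights proportional to $\max\{0,\rho_j-d_H(T_j,T^i)\}$. These weights are continuous in $T_j$, and $\varphi*\nu^i$ has the required flatness along $T_j$ whenever $\nu^i$ has positive weight.

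Since each block uses finitely many $\nu^i$, the constants $b_{jl}$, $C_l$, $\omega_l$, and $C_l'$ can be chosen independently of $\widetilde\Sigma$. Define $z$ and $R$ by \eqref{eq:S}--\eqref{eq:R}, with $x_j=A_j(\theta)'\widetilde\Sigma(\theta,\theta)^{-1/2}g(\theta)$. For $\widetilde\Sigma\in\mathcal S$ the proof of Theorem \ref{thm:main} applies unchanged. Step 5 uses only these constants and $|y_0|^2\ge Q(\theta^\circ|g)$, which proves (i).

For (ii), each term of \eqref{eq:S} and \eqref{eq:v} converges uniformly in $\theta$, and the summable bounds do not depend on $n$. This gives the claim for $R$. In the integral defining $Z$, we can restrict to finitely many levels and blocks and to bounded $\mu_j$, with an error that is small uniformly in $\theta$ and $\widetilde\Sigma$. What remains converges uniformly. Since $Z(\cdot;\Sigma)$ is bounded away from zero, the claim for $z$ follows. $\Box$

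\paragraph{Proof of Theorem \ref{thm:eff}}
We have $(G_n,\widehat\Sigma_n)\Rightarrow(G,\Sigma)$. By the extended continuous mapping theorem (Van der Vaart and Wellner 1996, Theorem 1.11.1), it suffices to consider nonrandom sequences with $G_n\to G$ and $\widehat\Sigma_n\to\Sigma$ uniformly, where $G$ is continuous.

In part (i), Lemma \ref{lem:plug}(ii) gives $\pi^A_n\to\pi^A(\cdot|m+G)$ in total variation. As in the proof of Corollary \ref{cor:adm}, $\delta^A_n\to\delta^A_\pi(m+G)$. The risks converge because the loss is bounded and continuous in the action. Admissibility follows from Corollary \ref{cor:adm}.

In part (ii), write $Q_n$, $z_n$, and $R_n$ for the sample quantities. For fixed $t$, \eqref{eq:strong} gives
\[
Q_n(\theta^*+B_nt)\to(G(\theta^*)+Jt)'\Omega^{-1}(G(\theta^*)+Jt)\equiv q(t).
\]
Since $\theta^\circ\ne\theta^*$ and $B_n\to0$, it also gives $Q_n(\theta^\circ)\to\infty$. By Lemma \ref{lem:plug}, $R_n(\theta^*+B_nt)\to0$ and $z_n(\theta^*+B_nt)\to z(\theta^*)$. The unnormalized posterior density of $t$ therefore converges pointwise to a positive multiple of $e^{-q(t)/2}$.

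By part (a) of Theorem \ref{thm:main}, $-\frac12Q_n+R_n\le-\frac14Q_n+\varepsilon^2$. By \eqref{eq:strong} and the boundedness of $G_n$, for large $n$ the density is thus at most $C\exp(-c'|t|^{2\kappa})$ for some $C,c'>0$. Dominated convergence gives convergence in $L^1$ with weight $1+|t|$. The normalized limit is the normal density with mean $-VJ'\Omega^{-1}G(\theta^*)=\lim t_n$ and variance $V$, which proves both claims. $\Box$

\medskip
The next lemma is a version of the construction in Graf (1990) and Yafaev (1993). Let $\mathcal V$ be a finite family of linear subspaces of $\R^N$ that contains $\R^N$ and is closed under intersection. Write $P_V$ for orthogonal projection onto $V$. Seminorms on $\R^N$ with the same kernel are equivalent, so there is a constant $C_*$ such that
\begin{equation}\label{eq:reg}
\dist\Big(x,\bigcap_{V\in\mathcal V'}V\Big)\le C_*\max_{V\in\mathcal V'}\dist(x,V)
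\end{equation}
for all $x$ and all nonempty $\mathcal V'\subseteq\mathcal V$.

\begin{lemma}\label{lem:graf}
There are a constant $c>0$ and a measurable $\chi:\R^N\to\{0,1\}$, equal to one for $|x|\le1$ and zero for $|x|\ge2$, such that $\chi(x)=\chi(P_Ux)$ whenever $U\in\mathcal V$ and $\dist(x,U)\le c$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:graf}}
Take $0<\tau<1/(1+C_*^2)$ and $c=\tau^{N/2}$. Let
\[
F(x)=\max_{V\in\mathcal V}\big(|P_Vx|^2+\tau^{\dim V}\big),\qquad\chi=1\{F\le2\}.
\]
The first two properties follow from $|x|^2\le F(x)\le|x|^2+1$.

Suppose $\dist(x,U)\le c$, and let $V$ attain the maximum. Comparison with $\R^N$ gives $\dist(x,V)^2\le\tau^{\dim V}$. If $V\not\subseteq U$, then $V\cap U$ has smaller dimension than $V$. By \eqref{eq:reg}, its term in the maximum is at least
\[
|x|^2-C_*^2\tau^{\dim V}+\tau^{\dim V-1}>|x|^2+\tau^{\dim V},
\]
a contradiction. Hence the maximum can be restricted to $V\subseteq U$, both at $x$ and at $P_Ux$. For such $V$ we have $P_Vx=P_VP_Ux$, so $F(x)=F(P_Ux)$. $\Box$

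\paragraph{Proof of Theorem \ref{thm:finite}}
Let $\pi$ put mass $\pi_j>0$ on $\theta_j$, $j=1,\dots,s$. Let $y\in\R^N$ be an orthonormal basis under $\PP_0$ for the span of the coordinates of $g(\theta_1),\dots,g(\theta_s)$, and let $A(\theta)=\E_0[g(\theta)y']$. When $m=A\mu$ we have $y\sim N(\mu,I_N)$, and the law of $g$ given $y$ does not depend on $\mu$. Each $A(\theta_j)$ has orthonormal rows, and $g(\theta_j)=A(\theta_j)y$. Its kernel $V_j$ thus has dimension $N-k$, and $Q_j\equiv Q(\theta_j|g)=\dist(y,V_j)^2$. Moreover, $(\theta_j,A\mu)\in\Gamma$ for all $\mu\in V_j$.

Suppose that $\delta$ has weakly smaller risk than $\delta^{QB}_\pi$ on $\Gamma$. Define the bounded functions
\[
D_j(y)=\E_0\big[L(\delta,\theta_j)-L(\delta^{QB}_\pi,\theta_j)\,\big|\,y\big],\qquad\Delta(y)=\sum_j\pi_je^{-Q_j/2}D_j(y).
\]
By the definition of quasi-Bayes, $\Delta\ge0$. By uniqueness, $\Delta=0$ almost everywhere implies $\delta=\delta^{QB}_\pi$ almost surely. It suffices to show that $\int\Delta\,dy=0$.

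Apply Lemma \ref{lem:graf} to the family consisting of $\R^N$ and all intersections of the $V_j$. For $\rho>0$, integrate the risk inequality at $(\theta_j,A\mu)$ against $\pi_j\chi(\mu/\rho)\,d\mu$ on $V_j$, and sum over $j$. Dropping a common positive constant gives
\begin{equation}\label{eq:blyth}
\sum_j\pi_j\int e^{-Q_j/2}q_j(y)D_j(y)\,dy\le0,\qquad q_j(y)=\E\big[\chi\big(P_{V_j}(y+\xi)/\rho\big)\big].
\end{equation}
Let $U(y)$ be the intersection of the $V_j$ with $Q_j\le\rho$, or $\R^N$ if there are none. Put
\[
q(y)=1\{|y|\le\rho^2\}\,\E\big[\chi\big(P_{U(y)}(y+\xi)/\rho\big)\big].
\]
We claim that for each $j$,
\begin{equation}\label{eq:claim}
\int e^{-Q_j/2}\,|q_j(y)-q(y)|\,dy\to0\quad\text{as }\rho\to\infty.
\end{equation}

The region $|y|>\rho^2$ contributes at most a constant times $\rho^{N-k}\,\PP(|\xi|>\rho^2-2\rho)$, which tends to zero. The remaining region has volume polynomial in $\rho$, so it suffices to show that the integrand is exponentially small there. If $Q_j>\rho$, it is at most $e^{-\rho/2}$. If $Q_j\le\rho$, then $U=U(y)\subseteq V_j$. For $|\xi|\le\sqrt\rho$ and $\rho$ large, \eqref{eq:reg} gives
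\[
\dist\big(P_{V_j}(y+\xi),U\big)\le\dist(y+\xi,U)\le(C_*+1)\sqrt\rho\le c\rho.
\]
Lemma \ref{lem:graf} then gives $\chi(P_{V_j}(y+\xi)/\rho)=\chi(P_U(y+\xi)/\rho)$. Hence $|q_j-q|\le\PP(|\xi|>\sqrt\rho)$, which proves \eqref{eq:claim}.

By \eqref{eq:blyth} and \eqref{eq:claim}, $\limsup_{\rho\to\infty}\int q\Delta\,dy\le0$. Since $q\ge0$ and $q\to1$ pointwise, Fatou's lemma gives $\int\Delta\,dy=0$. $\Box$

\paragraph{Proof of Proposition \ref{prop:bag}}
We use two known results. First, a rule admissible on $\widetilde\Gamma$ is the almost-everywhere limit of Bayes rules $\delta_n$ for finitely supported priors on $\widetilde\Gamma$ (Brown 1986; Andrews and Mikusheva 2022b, Theorem 3). The second is Krein's theorem (Rosenblum and Rovnyak 1994, Chapter 6). It states that if an entire function $F\not\equiv0$ is a ratio of bounded analytic functions on each of the half-planes $\pm\operatorname{Re}t>0$, then $F$ has exponential type equal to $\limsup|t|^{-1}\log|F(t)|$, taken over real $t$ with $|t|\to\infty$.

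Fix $i$, and treat one coordinate of $r$ at a time. Shifts by $te_i$ preserve null sets. By Fubini's theorem, for almost every $g$ we thus have $\delta_n(g+te_i)\to F(t)\equiv\delta^B(g+te_i)$ for almost every real $t$. Fix such a $g$. By \eqref{eq:LR},
\[
\delta_n(g+te_i)=\frac{\int a\,e^{tx}\,d\nu_n(a,x)}{\int e^{tx}\,d\nu_n(a,x)},
\]
where $\nu_n$ is the posterior law of $(r(\theta),\eta(e_i))$ given $g$. The bound $W$ confines all $\nu_n$ to one compact set, so a subsequence converges weakly. Hence $F=F_1/F_0$ almost everywhere on $\R$, where $F_0$ and $F_1$ are entire and bounded by $Ce^{C|\operatorname{Re}t|}$, and $F_0(0)=1$.

On the other hand, \eqref{eq:LR} gives
\[
F(t)=\E\big[\delta(g+\zeta)\exp\big(t\,y^i(\zeta)-\tfrac12t^2\big)\,\big|\,g\big].
\]
So $F$ extends to an entire function that is bounded on $\R$, and $FF_0=F_1$ everywhere. Multiplying $F_0$ and $F_1$ by $e^{\mp Ct}$ shows that Krein's theorem applies, unless $F\equiv0$. Thus $F$ has exponential type zero. By the Phragm\'en--Lindel\"of principle, an entire function of type zero that is bounded on a line is constant.

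Up to null sets, $\delta^B$ therefore does not depend on $y^i$, for any $i$. Kolmogorov's zero-one law implies that it is almost surely constant. $\Box$

\end{document}
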